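# On a short proof of the nonlocal Lyusternik estimate and the relaxation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a smooth control system with endpoint equality constraints, affine in a part of its controls, near a solution at which the linearized operator is onto. We give elementary proofs of two theorems of A.V. Dmitruk. The first estimates the distance to the solution set when the affine controls are bounded and only weak-\* close to the reference ones, the other variables being uniformly close. The second approximates a sliding mode, with weights bounded away from zero, by ordinary trajectories that satisfy the constraints exactly. Both follow from one lemma, which halves the residual of the system in a weak norm by using finitely many directions chosen in advance.

**Keywords:** distance estimate, Lyusternik iteration process, weak-\* convergence, finite net, sliding modes, relaxation.

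## 1. Introduction

Let $W=AC^n\times L_\infty^r\times L_\infty^N$ be the space of triples $w=(x,u,\alpha)$ of functions on $[0,1]$, with the norm
$$\|w\|=|x(0)|+\|\dot x\|_1+\|u\|_\infty+\|\alpha\|_\infty .$$
(An interval $[0,T]$ is reduced to $[0,1]$ by scaling time. In finite dimensions, $|\cdot|$ is the sum of the moduli of the coordinates.) Define $F:W\to L_1^n\times\mathbb R^q$ by
$$F(w)=\bigl(\dot x-\varphi(w),\ K(x(0),x(1))\bigr),\qquad \varphi(w)=f^0(x,u,t)+\sum_{i=1}^N\alpha^i f^i(x,u,t). \tag{1}$$
Throughout, $K$ is of class $C^1$, and the $f^i$ are continuous together with their first derivatives in $(x,u)$. Then $F$ is of class $C^1$. We are interested in the solution set $M=F^{-1}(0)$.

If $w_0\in M$ and $F'(w_0)$ is onto, the theorem of Lyusternik (1934) bounds $\operatorname{dist}(w,M)$ by a multiple of $\|F(w)\|$ for $w$ close to $w_0$ in norm. Dmitruk showed that for operator (1) the bound holds on a much larger set.

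**Theorem 1.1** (on the nonlocal distance estimate; Dmitruk, 2005, Theorem 5.4) *Let $w_0=(x_0,u_0,\alpha_0)\in M$, let $F'(w_0)$ be onto, and let $\mathcal A\subset L_\infty^N$ be a bounded set containing $\alpha_0$. Then there are $\varepsilon>0$, $L$, and a weak-\* neighborhood $\mathcal V$ of $\alpha_0$ such that*
$$\operatorname{dist}(w,M)\le L\,\|F(w)\|$$
*whenever*
$$\|x-x_0\|_\infty<\varepsilon,\qquad \|u-u_0\|_\infty<\varepsilon,\qquad \alpha\in\mathcal V\cap\mathcal A. \tag{2}$$

The purpose of this estimate is the following result. Let $S\subset L_\infty^N$ be the set of functions with values in the simplex $\{\alpha^i\ge0,\ \sum\alpha^i\le1\}$. Let $E\subset S$ consist of the functions with values in its vertices $0,e_1,\dots,e_N$.

**Theorem 1.2** (on relaxation; Dmitruk, 2005, Theorem 6.1) *Let $w_0\in M$, let $F'(w_0)$ be onto, and let $\alpha_0\in\operatorname{int}S$, i.e., let all $\alpha_0^i$ and $1-\sum\alpha_0^i$ exceed a positive constant a.e. Then there are $(x_m,u_m,\alpha_m)\in M$ with $\alpha_m\in E$ such that*
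$$\|x_m-x_0\|_\infty\to0,\qquad \|u_m-u_0\|_\infty\to0,\qquad \alpha_m\to\alpha_0\ \text{ weakly-}*.$$

Dmitruk states Theorem 1.2 for the particular $f^i$ that arise from sliding modes (see Section 6). Their form plays no role here.

In Dmitruk (2005), Theorem 1.1 rests on Milyutin's perturbation theorem, a passage from local to nonlocal covering by Zorn's lemma, and a theory of uniform covering for families of combined linear operators. Theorem 1.2 then requires a further process of successive corrections, for which that paper refers to Dmitruk (1976) and Milyutin, Dmitruk and Osmolovskii (2004); see also Dmitruk (2007).

Results of the type of Theorem 1.2 can also be obtained topologically. One solves the Cauchy problem, differentiates its solution with respect to parameters, constructs switching controls that depend continuously on these parameters, and applies Brouwer's theorem. For this method see Warga (1972) and Avakov and Magaril-Il'yaev (2017); for an approach through Schauder's theorem see Avakov and Magaril-Il'yaev (2024).

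Here both theorems come from a single step (Lemma 3.1) and a geometric series. The idea is to measure the residual $F(w)$ by the maximum of its primitive. One Picard iteration turns a residual that is small in this weak norm into one that is small in $L_\infty$. The unit ball of $L_\infty$ has finite nets in the weak norm, so finitely many fixed directions suffice to cancel most of any residual. Along finitely many directions, weak-\* closeness of $\alpha$ to $\alpha_0$ is as good as closeness in norm.

The proof uses the Arzelà–Ascoli theorem, the mean value inequality, and the completeness of $C$ and $L_p$. It needs no open mapping, covering or implicit function theorem, no theory of differential equations, and no fixed point or variational principle.

The separate devices are classical. Summing approximate corrections is the process of Lyusternik (1934) and Graves (1950); its version in terms of nets is due to Dmitruk (see Dmitruk, Milyutin and Osmolovskii, 1980). The weak norm and the switching construction of Lemma 2.2 are standard in relaxation theory (cf. Gamkrelidze, 1962). Using an interior point to keep corrections in a convex set is familiar from Robinson (1976), and covering arguments in metric spaces of controls were developed by Frankowska (1990). We claim only their combination into the proof below. We have not compared it in detail with Dmitruk's process of corrections cited above.

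## 2. A weak norm

For $y\in L_1$ and $z\in\mathbb R^q$ put
$$[y]=\max_{0\le t\le1}\Bigl|\int_0^t y\,d\tau\Bigr|,\qquad [(y,z)]=[y]+|z|.$$
We call $\rho(w)=[F(w)]$ the *residual* of $w$. Clearly $\rho(w)\le\|F(w)\|$, and $\rho(w)=0$ if and only if $w\in M$. On $W$ we use the auxiliary norms
$$|w|_*=\|x\|_\infty+\|u\|_\infty+[\alpha],\qquad |w|_p=\|x\|_\infty+\|u\|_\infty+\|\alpha\|_p\quad(p=1,\infty),$$
so that $|w|_*\le|w|_1\le|w|_\infty$.

Recall three standard facts.

**(i)** On a bounded subset of $L_\infty$, the norm $[\cdot]$ generates the weak-\* topology. Indeed, the primitives have a common Lipschitz constant, and step functions are dense in $L_1$.

**(ii)** If $\|a_m-a\|_\infty\to0$ and a bounded sequence $\alpha_m$ converges weakly-\* to $\alpha$, then $a_m\alpha_m\to a\alpha$ weakly-\*.

**(iii)** The ball $B=\{(y,z):\|y\|_\infty+|z|\le1\}$ is totally bounded in the norm $[\cdot]$. This is the Arzelà–Ascoli theorem applied to the primitives.

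We write $w_m\rightharpoonup w$ if $|w_m-w|_*\to0$ and the $\alpha_m$ are bounded in $L_\infty$. By (i), this gives the convergence required in Theorem 1.2.

**Lemma 2.1** *If $w_m\rightharpoonup w$, then $\rho(w_m)\to\rho(w)$. If, in addition, $h_m\rightharpoonup h$ and $\lambda_m\to0+$, then*
$$\bigl[F(w_m+\lambda_mh_m)-F(w_m)-\lambda_mF'(w)h\bigr]=o(\lambda_m). \tag{3}$$

*Proof.* For $h=(\bar x,\bar u,\bar\alpha)$, the two components of $F'(w)h$ are
$$\dot{\bar x}-(f^0_x\bar x+f^0_u\bar u)-\sum\alpha^i(f^i_x\bar x+f^i_u\bar u)-\sum\bar\alpha^if^i,\qquad K'(x(0),x(1))\,(\bar x(0),\bar x(1)).$$
Apply (i), (ii) and the inequality $[\dot x]\le2\|x\|_\infty$ to the terms here and in (1). This gives
$$[F(w_m)-F(w)]\to0,\qquad [F'(w_m)h_m-F'(w)h]\to0. \tag{4}$$
The first relation proves the first assertion. By the mean value inequality, the left side of (3) is at most
$$\lambda_m\bigl[F'(w_m+\theta_m\lambda_mh_m)h_m-F'(w)h\bigr]$$
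for some $\theta_m\in[0,1]$. Since $w_m+\theta_m\lambda_mh_m\rightharpoonup w$, the second relation in (4) applies to this sequence and yields (3). ■

The next lemma is needed only for Theorem 1.2.

**Lemma 2.2** (on rounding) *For every $\alpha\in S$ there are $\beta_m\in E$ such that $[\beta_m-\alpha]\to0$ and*
$$\|\beta_m-\beta\|_1\to\|\alpha-\beta\|_1\qquad\text{for all }\beta\in E. \tag{5}$$

*Proof.* Divide $[0,1]$ into $m$ equal intervals. In each such interval $I$ choose disjoint subintervals of lengths $\int_I\alpha^i\,dt$, $i=1,\dots,N$. Put $\beta_m=e_i$ on the $i$-th subinterval and $\beta_m=0$ on the rest of $I$. Then $\int_I(\beta_m-\alpha)\,dt=0$, whence $[\beta_m-\alpha]\le2/m$.

For $\beta\in E$ and $a\in S$ we have $|a^i-\beta^i|=\beta^i+(1-2\beta^i)a^i$. Thus $a\mapsto\|a-\beta\|_1$ is weak-\* continuous on $S$, and (5) follows from (i). ■

## 3. Halving the residual

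**Lemma 3.1** *Let $F'(w_0)$ be onto and let $R>0$. There are $\delta\in(0,1]$ and $c>0$ such that for every $w\in W$ with*
$$|w-w_0|_*<\delta,\qquad\|\alpha\|_\infty\le R,\qquad0<\rho(w)<\delta \tag{6}$$
*there is $w^+=(x^+,u^+,\alpha^+)\in W$ with*
$$\rho(w^+)<\tfrac12\rho(w),\qquad|w^+-w|_\infty<c\,\rho(w). \tag{7}$$
*If $\alpha_0\in\operatorname{int}S$ and $\alpha\in S$, then also $\alpha^+\in S$.*

*Proof.* Let $w$ satisfy (6) with some $\delta\le1$, and let $F(w)=(y,z)$. Make one Picard iteration:
$$x'(t)=x(t)-\int_0^ty\,d\tau,\qquad w'=(x',u,\alpha).$$
Then $\|x'-x\|_\infty=[y]\le\rho(w)$, and the derivative of $x'$ is $\varphi(w)$. Hence
$$F(w')=\bigl(\varphi(w)-\varphi(w'),\ \ z+K(x'(0),x'(1))-K(x(0),x(1))\bigr).$$
The values of $x,x',u$ lie in a fixed bounded set, on which $K$ is Lipschitz and the $f^i$ are Lipschitz in $x$. So there is a constant $C>0$, independent of $w$ and $\delta$, such that
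$$F(w')\in\lambda B,\qquad\text{where }\lambda=C\rho(w). \tag{8}$$

By (iii), the ball $B$ has a finite $\frac1{4C}$-net in the norm $[\cdot]$. Take one preimage under $F'(w_0)$ of each point of the net. These preimages form a finite set $H\subset W$, independent of $w$ and $\delta$. If $\alpha_0\in\operatorname{int}S$, fix $\kappa>0$ so large that $\alpha_0+\bar\alpha/\kappa\in S$ for all $(\bar x,\bar u,\bar\alpha)\in H$. Otherwise put $\kappa=0$.

By (8), $-F(w')/\lambda\in B$, so there is $h=(\bar x,\bar u,\bar\alpha)\in H$ with
$$[F(w')+\lambda F'(w_0)h]\le\frac{\lambda}{4C}. \tag{9}$$
Define
$$w^+=w'+\lambda\tilde h,\qquad\tilde h=h+\kappa\,(0,0,\alpha_0-\alpha).$$
The norm $|\tilde h|_\infty$ is bounded independently of $w$ and $\delta$. This gives the second inequality in (7) with a suitable $c$.

We claim that if $\delta$ is small enough, then (6) implies
$$[F(w^+)-F(w')-\lambda F'(w_0)h]<\frac{\lambda}{4C}. \tag{10}$$
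Otherwise (10) fails at some points $w_m$ satisfying (6) with $\delta=1/m$. Since $H$ is finite, we can pass to a subsequence along which $h$ is the same. Then $w_m'\rightharpoonup w_0$, $\tilde h_m\rightharpoonup h$ and $\lambda_m\to0+$, which contradicts (3).

Adding (9) and (10), we get $\rho(w^+)<\lambda/(2C)=\rho(w)/2$.

Finally, decrease $\delta$ so that $C\kappa\delta\le1$. If $\alpha_0\in\operatorname{int}S$ and $\alpha\in S$, then
$$\alpha^+=(1-\lambda\kappa)\,\alpha+\lambda\kappa\,(\alpha_0+\bar\alpha/\kappa)$$
is a convex combination of two elements of $S$. ■

## 4. The iteration process

**Lemma 4.1** *Let $F'(w_0)$ be onto and let $R>0$. There are $\gamma\in(0,1)$ and $c>0$ such that the following holds for every $w\in W$ with*
$$|w-w_0|_*<\gamma,\qquad\|\alpha\|_\infty\le R,\qquad\rho(w)<\gamma. \tag{11}$$

*a) There is $\hat w\in M$ with $|\hat w-w|_\infty\le2c\,\rho(w)$.*

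*b) If $\alpha_0\in\operatorname{int}S$ and $\alpha\in E$, there is $\hat w\in M$ with $\hat\alpha\in E$ and $|\hat w-w|_1\le2c\,\rho(w)$.*

*Proof.* Take $\delta,c$ from Lemma 3.1 for the radius $R+1$, and put $\gamma=\delta/(1+2c)$. Let $p=\infty$ in case a) and $p=1$ in case b). Starting from $w_1=w$, we construct points $w_k$, with $\alpha_k\in E$ in case b), such that
$$\rho(w_{k+1})<\tfrac12\rho(w_k),\qquad|w_{k+1}-w_k|_p<c\,\rho(w_k). \tag{12}$$

Suppose $w_1,\dots,w_k$ have been constructed. By (12),
$$|w_k-w|_p\le2c\,\rho(w)<2c\gamma<1. \tag{13}$$
If $\rho(w_k)=0$, take $\hat w=w_k$ and stop. Otherwise $0<\rho(w_k)<\delta$ and $|w_k-w_0|_*<\gamma+2c\gamma=\delta$. Also $\|\alpha_k\|_\infty\le R+1$, by (13) in case a) and because $\alpha_k\in E$ in case b). So Lemma 3.1 provides a point $w_k^+$.

In case a) put $w_{k+1}=w_k^+$. In case b) we have $\alpha_k^+\in S$. Take its roundings $\beta_m$ from Lemma 2.2 and put $w_{k+1}=(x_k^+,u_k^+,\beta_m)$. By Lemma 2.1 and by (5) with $\beta=\alpha_k$, the left sides of (12) tend to $\rho(w_k^+)$ and $|w_k^+-w_k|_1$ as $m\to\infty$. Since inequalities (7) are strict, (12) holds for large $m$.

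If the process never stops, then by (12) the points $w_k$ converge in $C\times L_\infty\times L_p$ to a triple $\hat w$, and (13) gives the required bound. In case b), $\hat\alpha\in E$ because $E$ is closed in $L_1$. In both cases $\varphi(w_k)\to\varphi(\hat w)$ in $L_1$ and $\rho(w_k)\to0$. Therefore
$$\hat x(t)=\hat x(0)+\int_0^t\varphi(\hat w)\,d\tau,\qquad K(\hat x(0),\hat x(1))=0.$$
Thus $\hat x$ is absolutely continuous and $\hat w\in M$. ■

## 5. The nonlocal distance estimate

*Proof of Theorem 1.1.* Choose $R>0$ with $\|\alpha\|_\infty\le R$ on $\mathcal A$, and take $\gamma,c$ from Lemma 4.1. Since $\rho(w_0)=0$, Lemma 2.1 gives $\varepsilon\in(0,\gamma/3]$ such that $\rho(w)<\gamma$ whenever $\alpha\in\mathcal A$ and $|w-w_0|_*<3\varepsilon$. By (i), there is a weak-\* neighborhood $\mathcal V$ of $\alpha_0$ such that $[\alpha-\alpha_0]<\varepsilon$ on $\mathcal V\cap\mathcal A$.

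Now (2) implies (11), and Lemma 4.1 a) gives $\hat w\in M$ with
$$|\hat w-w|_\infty\le2c\,\rho(w)\le2c\,\|F(w)\|.$$
It remains to estimate the derivative of $\hat x-x$. If $F(w)=(y,z)$, then
$$\dot{\hat x}-\dot x=\varphi(\hat w)-\varphi(w)-y.$$
Both $w$ and $\hat w$ lie in a fixed $|\cdot|_\infty$-bounded set. On this set, $\varphi$ is Lipschitz from the norm $|\cdot|_\infty$ to $L_1$, with some constant $C_1$. Hence
$$\|\hat w-w\|\le(1+C_1)\,|\hat w-w|_\infty+\|y\|_1\le L\,\|F(w)\|,\qquad L=1+2c\,(1+C_1).\quad■$$

**Remark.** The same argument gives covering on the set (2), which is Theorem 5.3 of Dmitruk (2005). For $\eta=(\eta_1,\eta_2)\in L_1^n\times\mathbb R^q$, replace $\varphi$ by $\varphi+\eta_1$ and $K$ by $K-\eta_2$. Estimates (8) and (10) rest only on increments of $\varphi$ and $K$, and Sections 3 and 4 do not use the equality $F(w_0)=0$. So the constants $\gamma,c,L$ serve all $\eta$ at once.

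Consequently, if $w$ satisfies (2) and $\|F(w)-\eta\|<\gamma$, then $F(\hat w)=\eta$ for some $\hat w$ with $\|\hat w-w\|\le L\|F(w)-\eta\|$. A closed ball $B_s(w)$ contained in the set (2) has radius $s<\varepsilon<\gamma$. Since $L\ge1$, its image contains $B_{s/L}(F(w))$.

## 6. The relaxation theorem

*Proof of Theorem 1.2.* Let $\beta_m\in E$ be the roundings of $\alpha_0$, and put $w_m=(x_0,u_0,\beta_m)$. Then $w_m\rightharpoonup w_0$, so $\rho(w_m)\to0$ by Lemma 2.1. For large $m$, Lemma 4.1 b) with $R=1$ gives $\hat w_m\in M$ such that $\hat\alpha_m\in E$ and
$$|\hat w_m-w_m|_1\le2c\,\rho(w_m)\to0.$$
Hence $\hat w_m\rightharpoonup w_0$. ■

To apply the theorem to a system
$$\dot x=g(x,v,t),\qquad K(x(0),x(1))=0, \tag{14}$$
with $g$ as smooth as the $f^i$ above, take
$$u=(u^0,\dots,u^N),\qquad f^0=g(x,u^0,t),\qquad f^i=g(x,u^i,t)-g(x,u^0,t).$$
The points of $M$ with $\alpha\in S$ are then the sliding modes of (14). A point of $M$ with $\alpha\in E$ gives a solution of (14) itself, with the control $v=u^0+\sum\alpha^i(u^i-u^0)$. Thus the trajectory of a sliding mode that satisfies the assumptions of Theorem 1.2 is a uniform limit of trajectories of (14).

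Under the same assumptions, Lemma 4.1 b) also gives a quantitative statement. Any triple with $\alpha\in E$ that is sufficiently close to $w_0$ in the norm $|\cdot|_*$ can be corrected to an exact solution with $\hat\alpha\in E$. The correction changes $x$ and $u$ uniformly by $O(\rho(w))$, and changes $\alpha$ only on a set of measure $O(\rho(w))$.
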